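# Fast Training on Quantum Data Implies a Classical Surrogate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-shot optimizers, including quantum natural gradient methods, aim to train a parameterized circuit on unknown quantum data with few samples. We prove that a circuit for which this succeeds has a classical loss landscape. Suppose that some optimizer reaches excess loss $\epsilon$ on every dataset with $\mathrm{poly}\cdot\epsilon^{-a}$ shots, where $a<4$, or $a<3$ if it receives any information metric of the input state for free. Then on every dataset, pure states included, a polynomial-time classical algorithm holding polynomially many loss values approximates the loss at all parameters. For any given parameter distribution, non-adaptive measurements produce a surrogate that is accurate with high probability. We assume nothing about the depth, locality or Lie algebra of the circuit, or about the running time of the optimizer. The same conclusions follow from a corresponding absence of barren plateaus. For metric-free training and high-entropy inputs, every exponent $a$ is allowed. For optimizers that know the input state, a restriction on $a$ is necessary unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$.

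## I. Introduction

Learning from the states produced by sensors, simulators and communication devices is a natural use of a quantum computer. The usual model is a parameterized quantum circuit (PQC) whose angles are adjusted by a classical optimizer. Measurement consumes each training state, so the main cost is the number of samples.

Quantum natural gradient descent [2] tries to speed up training by using the geometry of the state space. Sohail, Heidari and Pradhan [1] adapted it to single copies of quantum data. They introduced an ensemble-based quantum Fisher information metric (E-QFIM) and an optimizer, 2-QNSCD, that uses six samples per step. Under an assumption on the loss, they bound its sample complexity, up to an error floor, by a quantity quadratic in the number of parameters. Their data distribution is unknown and arbitrary. It is therefore important to know which circuits can have such a guarantee, and whether a better metric could bring classically intractable circuits within reach.

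Cerezo et al. [4] asked a related question: does the absence of barren plateaus allow the loss to be computed classically after an initial phase of measurements? They supported a positive answer architecture by architecture. A general proof faces three obstacles. (i) The implication fails for specially designed tasks [4, 5]. (ii) A training guarantee says little about how the optimizer works, and a metric lets the optimizer adapt to the input state. (iii) Approximate low rank does not directly give an algorithm, since truncation errors may be amplified at every gate. Supplementary Note 1 reviews the earlier work.

To our knowledge, no earlier theorem derives efficient classical evaluation of the loss from trainability for general unitary circuits. In this work, we prove such a theorem in the learning model of [1]. We use reversibility to turn a training guarantee into a rank bound at every intermediate point of the circuit. We then construct a surrogate whose errors add across gates rather than multiply.

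We first give an informal overview and then the formal statements. Proofs are in the supplementary notes. We write $[c]=\{1,\dots,c\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The vectors $\theta_{\le j}$ and $\theta_{>j}$ are the prefix and suffix of $\theta\in\mathbb T^c$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1$ the trace norm. For a function $f$ and a distribution $\nu$, we put $\|f\|_\nu^2=\mathbb E_\nu f^2$ and $\|f\|_\infty=\max|f|$. The notation $\tilde O$ hides logarithmic factors.

## II. Results

**Overview of the results.** Let $\mathcal L(\theta)$ be the loss of a PQC with $c$ parameters.

• **Trainability implies a classical surrogate.** Our main result is the following (Theorem 1 and Corollary 1).

> **Theorem (informal).** Suppose a PQC can be trained to excess loss $\epsilon$ with $n$ shots on every dataset. Then each of its loss landscapes has a classical surrogate of size $\mathrm{poly}(c,n,1/\epsilon)$, built only from loss values, with uniform error $\tilde O\big(c^2(\epsilon+\sqrt n\,\epsilon^2)\big)$. If the optimizer may use an arbitrary metric of the input state, the error is $\tilde O\big(c^{5/2}(\epsilon+n\epsilon^3)\big)$.

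At the standard statistical rate $n\propto\epsilon^{-2}$, both errors vanish almost linearly in $\epsilon$.

• **High-entropy inputs.** For inputs with a nearly maximally mixed average state, metric-free training at any polynomial rate suffices. One round of measurements then gives a surrogate that is accurate at all parameters (Theorem 2).

• **Necessity of a rate condition.** Some $\mathsf{BQP}$-hard circuits can be trained with $\tilde O(c\,\epsilon^{-6})$ shots by an optimizer that knows the input state (Theorem 3).

**PQC architecture.** As in [1], the circuit acts on $d$ qubits and alternates arbitrary fixed unitaries with independently parameterized Pauli rotations. Put $D=2^d$. Moving the fixed unitaries to the end gives
$$U(\theta)=V e^{-i\theta_cP_c/2}\cdots e^{-i\theta_1P_1/2},\qquad P_j=P_j^\dagger,\quad P_j^2=I. \tag{1}$$
The readout is an observable $M$ with $M^2=I$. We set $H(\theta)=U(\theta)^\dagger MU(\theta)$.

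**Quantum learning model.** A dataset is a distribution of pure $d$-qubit states $\Phi$ with labels $y=\pm1$. It enters only through
$$\rho=\mathbb E[\Phi],\qquad \sigma=\mathbb E[y\,\Phi].$$
A state $\rho$ and a Hermitian $\sigma$ arise in this way exactly when $-\rho\preceq\sigma\preceq\rho$. For sufficiency, decompose $(\rho\pm\sigma)/2$ into pure states. In particular, every $\sigma$ with $\|\sigma\|_1\le1$ belongs to some dataset. The expected 0–1 loss is
$$\mathcal L(\theta)=\tfrac12\big(1-f_\sigma(\theta)\big),\qquad f_\sigma(\theta)=\operatorname{Tr}\sigma H(\theta).$$
We write $f$ when $\sigma$ is fixed. A *shot* at $\theta$ runs the circuit on a fresh sample and reports $y\hat y$, where $\hat y$ is the predicted label. Its mean is $f(\theta)$.

**Definition 1.** Let $n\ge1$ and $0<\epsilon\le1/2$. An *$(n,\epsilon)$-trainer* for a given PQC is a randomized algorithm that takes $n$ adaptively chosen shots and outputs $\hat\theta$. On every dataset it must satisfy $\mathcal L(\hat\theta)\le\min\mathcal L+\epsilon$ with probability at least $2/3$. It is *metric-free* if it has no other access to the data. It is *metric-aware* if it is also given an exact description of $\rho$. Its computation is unrestricted.

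The gradient circuit of [1] amounts to one shot at $\theta\pm\frac\pi2\mathbf e_j$ with a random sign. The E-QFIM circuits ignore the labels, so their outcomes can be generated from $\rho$. Hence 2-QNSCD fits the metric-aware model, as does a single-shot natural gradient method with the exact Bures metric. Single-shot stochastic gradient descent [3] fits the metric-free model.

**Definition 2.** A PQC is *$(n,\epsilon)$-plateau-free* if there is an initialization distribution $\mu$ such that, on every dataset,
$$\max\mathcal L-\min\mathcal L>\epsilon\quad\Longrightarrow\quad \tfrac1c\,\mathbb E_\mu\|\nabla\mathcal L\|^2>\tfrac1n .$$

We use two conditions, indexed by $s\in\{1,2\}$.

*Condition 1.* The PQC has a metric-free $(n,\epsilon)$-trainer, or it is $(n,\epsilon)$-plateau-free.

*Condition 2.* The PQC has a metric-aware $(n,\epsilon)$-trainer.

Throughout, we put
$$b=\sqrt6\,(1+2\epsilon\sqrt n).$$

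**From training to low rank.** Running the trainer on random labels produces a distribution of parameters that detects every landscape with a sizeable extremum. For a state $\omega$ and a Hermitian $\sigma$ supported within the support of $\omega$, define
$$|\sigma|_\omega=\min\{t:-t\omega\preceq\sigma\preceq t\omega\}.$$

**Lemma 1.** Under Condition 1, there is a distribution $\nu$ on $\mathbb T^c$ such that, with $|\sigma|=\|\sigma\|_1$,
$$\|f_\sigma\|_\infty\le4\epsilon|\sigma|+b\|f_\sigma\|_\nu\qquad\text{for all }\sigma. \tag{2}$$
Under Condition 2, for every state $\omega$ there is a $\nu$ for which (2) holds with $|\sigma|=|\sigma|_\omega$.

The next lemma is the point at which unitarity is essential.

**Lemma 2.** Assume Condition $s$. Fix a dataset, an index $0\le j\le c$, prefixes $u^1,\dots,u^K\in\mathbb T^j$ and suffixes $v^1,\dots,v^{K'}\in\mathbb T^{c-j}$. Then the matrix $X[p,q]=f(u^p,v^q)$ satisfies
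$$\|X-X_0\|_F^2\le128\,K^sK'\epsilon^2$$
for some $X_0$ of rank at most $8b^2$.

**The classical surrogate.** Let $m$ be the least positive integer with $m\ge64cb^2\ln(1+m/\epsilon^2)$. Thus $m=\tilde O\big(c(1+n\epsilon^2)\big)$. Set
$$\tau=100\,\epsilon\sqrt{c\,m^s},\qquad \eta=\tfrac{17}{2}c\tau=850\,c^{3/2}m^{s/2}\epsilon. \tag{3}$$
Let $S=(\xi^1,\dots,\xi^i)$ be a list of parameter vectors with $1\le i\le m$. Its *table* consists of the $3ci^2$ numbers
$$F_j[p,k,q]=f\big(\xi^p_{<j},\,t_k,\,\xi^q_{>j}\big),\qquad t_k=2\pi k/3, \tag{4}$$
where $j\in[c]$, $k\in\{0,1,2\}$ and $p,q\in[i]$. An estimated table is *accurate* if every entry has error at most $\tau/(2m)$. By Hoeffding's inequality, $\mathrm{poly}(m,1/\epsilon)$ shots give an accurate table with high probability. From such a table, Algorithm 1 (Methods) computes a value $\tilde{\mathcal L}_S(\theta)$ for any $\theta$ in $O(cm^3)$ arithmetic operations.

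To analyze it, view each $F_j$ as a matrix in two ways. The matrix $F_j^{\rm r}$ has rows $p$ and columns $(k,q)$. The matrix $F_j^{\rm c}$ has rows $(p,k)$ and columns $q$. Using the exact entries, define
$$\Psi(S)=\sum_{j=1}^c\big[\psi(F_j^{\rm r})+\psi(F_j^{\rm c})\big],\qquad \psi(X)=\ln\det\big(I+\tau^{-2}X^{\mathsf T}X\big).$$

**Lemma 3.** Suppose the estimated table of $S$ is accurate and that appending $\theta$ to $S$ increases $\Psi$ by at most $\ln2$. Then $|\tilde{\mathcal L}_S(\theta)-\mathcal L(\theta)|\le\eta$.

Lemma 2 bounds $\Psi$, so the surrogate can need correction only a few times.

**Theorem 1 (Trainability implies a classical surrogate).** Assume Condition $s$ and fix any dataset. Start from a list containing one arbitrary point. Repeatedly append any point $\theta$ with $|\tilde{\mathcal L}_S(\theta)-\mathcal L(\theta)|>\eta$, using accurate tables throughout. However these points are chosen, the list never reaches length $m$.

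In particular, some list of fewer than $m$ points has an accurate table for which
$$\sup_{\theta\in\mathbb T^c}|\tilde{\mathcal L}_S(\theta)-\mathcal L(\theta)|\le\eta=
\begin{cases}\tilde O\big(c^{2}(\epsilon+\sqrt n\,\epsilon^2)\big),&s=1,\\[2pt] \tilde O\big(c^{5/2}(\epsilon+n\epsilon^3)\big),&s=2.\end{cases}$$

The construction never runs the trainer and never inspects the gates.

**Corollary 1.** Fix $a<4$ if $s=1$, or $a<3$ if $s=2$. Suppose Condition $s$ holds for every $\epsilon$ with $n\le T\epsilon^{-a}$. Then the following hold for every dataset and all $\eta_0,\delta\in(0,1)$.

1. A classical circuit of size $\mathrm{poly}(c,T,1/\eta_0)$ approximates $\mathcal L(\theta)$ within $\eta_0$ at every $\theta$.
2. Let $\mathcal P$ be any distribution on $\mathbb T^c$. Algorithm 2 uses $\mathrm{poly}(c,T,1/\eta_0,1/\delta)$ draws from $\mathcal P$, non-adaptive shots and classical time. With probability at least $4/5$, it returns a surrogate with $\mathcal P\{|\tilde{\mathcal L}-\mathcal L|>\eta_0\}\le\delta$.

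For polynomial $c$ and $T$ and efficiently samplable $\mathcal P$, part 2 is quantum-enhanced classical simulation in the sense of [4]. Part 1 shows that the landscape cannot be $\mathsf{BQP}$-hard on even one input state, unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$.

**Remark 1.** The proof uses the hypothesis at a single inverse-polynomial value of $\epsilon$. It therefore tolerates a sufficiently small error floor, of the kind in [1, Theorem 3]. A guarantee in expectation also suffices, by Markov's inequality.

**High-entropy inputs.** Put $\kappa=D\operatorname{Tr}\rho^2\ge1$. Uniformly random basis states, Haar-random product states and all other 1-designs have $\kappa=1$, whatever the labels are. For polynomially bounded $\kappa$, the next theorem removes both the restriction on $a$ and the need to select a list.

**Theorem 2.** Assume Condition 1, and let $\nu$ be the distribution of Lemma 1. Algorithm 3 uses $\mathrm{poly}(c,n,1/\epsilon)$ draws from $\nu$ and non-adaptive measurements. It returns a product of polynomial-size matrices, each depending on at most one angle. With probability at least $9/10$, the resulting surrogate satisfies
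$$\sup_\theta|\tilde{\mathcal L}(\theta)-\mathcal L(\theta)|\le5\epsilon\sqrt{c\kappa}.$$

The distribution $\nu$ can be sampled efficiently whenever the trainer is efficient or the initialization $\mu$ is efficiently samplable.

**Necessity of a rate condition.** The metric-aware case of Corollary 1 does not extend to all exponents.

**Theorem 3.** Every PQC with readout $M=2|0^d\rangle\langle0^d|-I$ has a metric-aware $(n,\epsilon)$-trainer with $n=O(c\ln(7c)\,\epsilon^{-6})$. Consequently, Corollary 1(1) fails for $s=2$ and $a=6$, unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$.

## III. Discussion

A metric may shorten training considerably, as the experiments of [1] indicate. Theorem 1 limits what it can achieve on unknown data. If the loss has no small classical description, then no metric of the input state gives a distribution-free guarantee at the standard statistical rate with a polynomial prefactor. This holds even for the exact Bures metric, supplied at no cost.

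The hypotheses show where a quantum advantage can remain.

- The guarantee must hold for all datasets. A promise on the data escapes the theorem, which is consistent with the counterexamples of [4, 5].
- Every qubit of the circuit counts as a data qubit. A circuit with trusted fresh ancillas can ignore its input and compute a hard function $g(\theta)$. Its landscapes are then multiples of $g$, and a trainer need only compare a maximizer and a minimizer of $g$.
- Labelled samples are accessed through the loss, and parameters are not shared between gates.

The surrogate still needs quantum measurements for its table. It does not classify new quantum inputs, and it may be hard to minimize. The list in Corollary 1(1) is shown to exist, but we do not give an efficient way to find it.

Two questions remain open. For metric-aware training, the critical exponent lies between $3$ and $6$ if $\mathsf{BQP}\not\subseteq\mathsf{P/poly}$, and we have not determined it. For metric-free training on low-entropy data, we do not know whether the restriction $a<4$ is needed.

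## IV. Methods

**Interpolation.** Since $P_j^2=I$, the function $f$ is a trigonometric polynomial of degree at most one in each angle. Any such function $g$ of one angle satisfies
$$g(t)=\sum_{k=0}^2\alpha_k(t)g(t_k),\qquad \alpha_k(t)=\tfrac13\big(1+2\cos(t-t_k)\big),\qquad\sum_k\alpha_k(t)^2=1. \tag{5}$$

**Evaluating the surrogate.** For a query $\theta$, define
$$A_j[p,q]=f(\xi^p_{\le j},\xi^q_{>j}),\qquad B_j[p,q]=f(\xi^p_{<j},\theta_j,\xi^q_{>j}).$$
Both are obtained from $F_j$ by (5). An accurate table gives estimates with entrywise error at most $\sqrt3\,\tau/(2m)$. Hence
$$\|\hat A_j-A_j\|\le\tau,\qquad\|\hat B_j-B_j\|\le\tau. \tag{6}$$
The algorithm represents the state after gate $j$ by a combination $z_j$ of the listed prefixes. It chooses all these combinations together, in one least-squares problem.

> **Algorithm 1: Least-squares surrogate**
>
> 1. Form $\hat A_j$ and $\hat B_j$, and put $z_0=\mathbf e_1$.
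> 2. Find $z_1,\dots,z_{c-1}\in\mathbb R^i$ minimizing
> $$Q(z)=\sum_{j=1}^{c-1}\Big(\|z_j\|^2+\tau^{-2}\big\|\hat A_j^{\mathsf T}z_j-\hat B_j^{\mathsf T}z_{j-1}\big\|^2\Big).$$
> 3. Return $\tilde{\mathcal L}_S(\theta)=\frac12\big(1-z_{c-1}^{\mathsf T}\hat B_c\mathbf e_1\big)$.

Step 2 is a positive definite block-tridiagonal linear system, which gives the cost $O(cm^3)$.

**Acquiring the table.** For a given parameter distribution, all measurements can be made in advance.

> **Algorithm 2: Non-adaptive acquisition**
>
> 1. Draw one initial point and $m$ batches of $\lceil\delta^{-1}\ln(10m)\rceil$ points from $\mathcal P$.
> 2. Estimate the entries (4) for all pairs of drawn points, so that all errors are at most $\tau/(2m)$ with probability at least $9/10$. By (5), this also estimates $\mathcal L$ at each drawn point within $\eta/2$.
> 3. Let $S$ contain the initial point, and process the batches in order. If the current batch has a point where $\tilde{\mathcal L}_S$ differs from the estimated loss by more than $3\eta/2$, append one such point and continue. Otherwise return $\tilde{\mathcal L}_S$.

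**The matrix-product surrogate.** Equip the Hermitian operators with the inner product $\langle X,Y\rangle=\operatorname{Tr}(XY)/D$ and its norm $\|\cdot\|_2$. The maps $R_j(t)X=e^{itP_j/2}Xe^{-itP_j/2}$ are orthogonal, and
$$H(\theta)=R_1(\theta_1)\cdots R_c(\theta_c)H(0).$$
Suppose $X^2=Y^2=I$. Measuring $X$ and then $Y$ on $I/D$ gives outcomes whose product has mean $\langle X,Y\rangle$. This is the sequential measurement identity of [1, Lemma 2].

> **Algorithm 3: Matrix-product surrogate**
>
> 1. Put $N=\lceil5b^4/\epsilon^4\rceil$, $\lambda=18\epsilon^2/b^2$ and $\beta=\epsilon/(8c+12)$. Draw $\xi^1,\dots,\xi^N$ from $\nu$.
> 2. Define
> $$E_j(t)[p,q]=\frac{\langle H(\xi^p),R_j(t)H(\xi^q)\rangle}{N},\quad \mathbf u[p]=\frac{\langle H(\xi^p),H(0)\rangle}{\sqrt N},\quad \mathbf v[p]=\frac{f(\xi^p)}{\sqrt N}.$$
> Estimate the numerators at $t=t_0,t_1,t_2$, so that all errors are at most $\beta\lambda$ with probability at least $19/20$. Extend to other $t$ by (5).
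> 3. With $\hat Z=(\hat E_1(0)+\lambda I)^{-1}$, return
> $$\tilde{\mathcal L}(\theta)=\tfrac12\Big(1-\hat{\mathbf v}^{\mathsf T}\hat Z\hat E_1(\theta_1)\hat Z\cdots\hat Z\hat E_c(\theta_c)\hat Z\hat{\mathbf u}\Big).$$

Only $\mathbf v$ involves the data.

# Supplementary Material

## 1. Background and Related Work

Classical surrogates for quantum learning models were introduced in [6]. Efficient simulations are known for small Lie algebras [7], for typical parameters of locally scrambling circuits [8], and for small patches of a landscape [9]. Tensor-train methods have also been applied to circuit landscapes [10–12]. These approaches rely on structure in the circuit, the parameter region or the target tensor. We derive the required structure from a training guarantee.

Obstructions to training are known as well. Natural gradients need exponentially many shots on a barren plateau [13], and statistical query bounds exclude efficient training for several circuit classes [14]. These results do not construct a simulation.

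The closest classical result is that of Karchmer and Malach [15]. They show that if a class is learnable by distribution-free gradient descent, then most of its members are approximated by combinations of random features. Running a learner on uninformative answers, as we do in Lemma 1, is a standard idea from statistical query theory [16]. Such arguments show that coefficients representing a hypothesis exist. They do not compute those coefficients from $\theta$, and the ancilla example in the Discussion shows that this can be hard. Reversibility and Lemma 3 supply the missing step.

Tables of spliced prefixes and suffixes come from automata learning [17] and tensor cross interpolation [18]. The error bound for cross interpolation in [19] contains a factor of the form $(\text{rank})^{O(\log c)}$, which is too large here. Algorithm 1 is closest to methods for learning low-rank sequence models [20, 21], which prevent error growth by solving convex problems for bounded coefficients. We use a two-sided least-squares version, with error $O(c\tau)$ and a worst-case bound on the number of corrections. The log-determinant potential is standard in linear bandits [22]. Theorem 3 uses regularized optimal design [23, 24].

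## 2. Proof of Lemma 1

For either norm, $\|f_\sigma\|_\infty\le\|\sigma\|_1\le|\sigma|$. Every $\sigma$ with $|\sigma|\le1$ belongs to a dataset. For the norm $|\cdot|_\omega$, we take that dataset to have $\rho=\omega$.

**Trainers.** Run the trainer with every shot answered by a fair coin, giving it $\omega$ if it is metric-aware. Call this the null run. Let $\nu$ be the equal mixture of the law of a uniformly chosen query and the law of the output in this run.

First suppose that $|\sigma|\le1/2$ and $\|f\|_\nu^2\le1/(6n)$. Changing the sign of $\sigma$ if necessary, assume $\max f=\|f\|_\infty$. The relative entropy of a fair coin with respect to a shot at $\theta$ is
$$-\tfrac12\ln\big(1-f(\theta)^2\big)\le\tfrac23f(\theta)^2 .$$
By the chain rule, the relative entropy of the null run with respect to the true run is at most $\frac43n\|f\|_\nu^2\le\frac29$. Pinsker's inequality bounds their total variation distance by $1/3$.

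In the true run, $f(\hat\theta)\ge\|f\|_\infty-2\epsilon$ with probability at least $2/3$. The same event therefore has probability at least $1/3$ in the null run. Hence $\|f\|_\nu^2\ge\frac16(\|f\|_\infty-2\epsilon)_+^2$, which gives
$$\|f\|_\infty\le2\epsilon+\sqrt6\,\|f\|_\nu .$$

For general $\sigma\ne0$, apply this to $\sigma/t$ with $t=\max\{2|\sigma|,\sqrt{6n}\,\|f_\sigma\|_\nu\}$. We obtain $\|f_\sigma\|_\infty\le2\epsilon t+\sqrt6\|f_\sigma\|_\nu$, which implies (2).

**Plateau-free circuits.** Let $\nu$ be the law of $\theta\pm\frac\pi2\mathbf e_j$, with $\theta\sim\mu$ and a uniform index and sign. The identity
$$\partial_jf(\theta)=\tfrac12\big[f(\theta+\tfrac\pi2\mathbf e_j)-f(\theta-\tfrac\pi2\mathbf e_j)\big]$$
gives $\frac1c\mathbb E_\mu\|\nabla\mathcal L\|^2\le\frac14\|f\|_\nu^2$.

Take $t=\max\{\|\sigma\|_1,\sqrt n\|f_\sigma\|_\nu\}$. Definition 2, applied to $\sigma/t$, shows that $\max f_\sigma-\min f_\sigma\le2\epsilon t$. Since $\min|f_\sigma|\le\|f_\sigma\|_\nu$, we get $\|f_\sigma\|_\infty\le2\epsilon t+\|f_\sigma\|_\nu$. This implies (2). ∎

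## 3. Proof of Lemma 2

**Step 1: Each row is a landscape of the whole circuit.** Let $(\rho_p,\sigma_p)$ be obtained by conjugating $(\rho,\sigma)$ with the first $j$ rotations in (1), at angles $u^p$. This is again a dataset. With $\theta^q=(0,\dots,0,v^q)$, we have
$$X[p,q]=f_{\sigma_p}(\theta^q).$$

**Step 2: An approximate reproducing formula.** Take $\nu$ from Lemma 1, using $\omega=\frac1K\sum_p\rho_p$ when $s=2$. Inequality (2) depends on $\nu$ only through $\mathbb E_\nu[H\otimes H]$. By Carathéodory's theorem, we may take $\nu$ to be finitely supported.

Let $\nu'$ be the equal mixture of $\nu$ and the empirical distribution of $\theta^1,\dots,\theta^{K'}$. For every $\theta$, and every $\varsigma$ in the space on which $|\cdot|$ is defined,
$$|f_\varsigma(\theta)|\le4\epsilon|\varsigma|+\sqrt2\,b\,\|f_\varsigma\|_{\nu'} .$$
Give the pairs $(\varsigma,g)$, with $g\in L^2(\nu')$, the norm $4\epsilon|\varsigma|+\sqrt2\,b\|g\|_{\nu'}$. The functional $(\varsigma,f_\varsigma)\mapsto f_\varsigma(\theta)$ has norm at most one on a subspace. By Hahn–Banach it extends to all pairs. Thus there is a vector $w_\theta\in L^2(\nu')$ with
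$$\|w_\theta\|_{\nu'}\le\sqrt2\,b,\qquad \big|f_\varsigma(\theta)-\mathbb E_{\nu'}[w_\theta f_\varsigma]\big|\le4\epsilon|\varsigma|\quad\text{for all }\varsigma .$$

Define $W$ on $L^2(\nu')$ by $(Wg)(\theta)=\mathbb E_{\nu'}[w_\theta g]$. Its squared Hilbert–Schmidt norm is at most $2b^2$, and $\|f_\varsigma-Wf_\varsigma\|_{\nu'}\le4\epsilon|\varsigma|$.

**Step 3: Reducing the rank.** Split the singular value decomposition of $W$ at $1/2$. This gives $W=W_0+W_1$, with $\operatorname{rank}W_0\le8b^2$ and $\|W_1\|\le1/2$. Put $Y=(I-W_1)^{-1}W_0$. Since $I-Y=(I-W_1)^{-1}(I-W)$,
$$\|f_\varsigma-Yf_\varsigma\|_{\nu'}\le8\epsilon|\varsigma| . \tag{A.1}$$

Let $\Delta_p=f_{\sigma_p}-Yf_{\sigma_p}$. If $s=1$, then $|\sigma_p|\le1$, so $\sum_p\|\Delta_p\|_{\nu'}^2\le64K\epsilon^2$.

If $s=2$, then $|\sum_p\pm\sigma_p|_\omega\le K$ for every choice of signs. Apply (A.1) to these sums, square, and average over the signs. The cross terms vanish, leaving $\sum_p\|\Delta_p\|_{\nu'}^2\le64K^2\epsilon^2$.

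Finally, set $X_0[p,q]=(Yf_{\sigma_p})(\theta^q)$. Its rank is at most $8b^2$, and
$$\|X-X_0\|_F^2\le2K'\sum_p\|\Delta_p\|_{\nu'}^2\le128K^sK'\epsilon^2. \qquad∎$$

## 4. Proof of Lemma 3

Appending a row $a^{\mathsf T}$ to a matrix $X$ increases $\psi(X)$ by
$$\ln\big(1+a^{\mathsf T}(X^{\mathsf T}X+\tau^2I)^{-1}a\big)=\ln\Big(1+\min_x\big\{\|x\|^2+\tau^{-2}\|X^{\mathsf T}x-a\|^2\big\}\Big). \tag{A.2}$$
The first expression is the matrix determinant lemma, and the second follows by solving the least-squares problem. Since $\psi(X)=\psi(X^{\mathsf T})$, the same holds for columns. In particular, adding rows or columns never decreases $\psi$. Each of the $2c$ terms of $\Psi$ therefore increases by at most $\ln2$.

For the analysis only, define
$$a_j[q]=f(\theta_{\le j},\xi^q_{>j}),\qquad g_j[p]=f(\xi^p_{\le j},\theta_{>j}).$$

**Step 1: Representing the prefixes.** Fix $1\le j<c$. Appending $\theta$ adds a row to $F_{j+1}^{\rm r}$. Its entries in the old columns are $f(\theta_{\le j},t_k,\xi^q_{>j+1})$. By (A.2), some $x_j$ with $\|x_j\|\le1$ combines the old rows into this row with Euclidean error at most $\tau$.

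For each $q$, apply (5) to the index $k$, first at $t=\xi^q_{j+1}$ and then at $t=\theta_{j+1}$. Because $\sum_k\alpha_k^2=1$, Cauchy–Schwarz gives
$$\|A_j^{\mathsf T}x_j-a_j\|\le\tau,\qquad\|B_{j+1}^{\mathsf T}x_j-a_{j+1}\|\le\tau. \tag{A.3}$$
For $x_0=\mathbf e_1$, we have $B_1^{\mathsf T}x_0=a_1$ exactly.

**Step 2: Representing the suffixes.** Apply the same argument to the new column of $F_j^{\rm c}$, interpolating at $t=\xi^p_j$ and at $t=\theta_j$. For $1\le j<c$, it gives $y_j$ with $\|y_j\|\le1$ and
$$\|A_jy_j-g_j\|\le\tau,\qquad\|B_jy_j-g_{j-1}\|\le\tau. \tag{A.4}$$
By (6), both (A.3) and (A.4) hold for the estimated matrices with $2\tau$ in place of $\tau$.

**Step 3: The least-squares value is small.** By Step 1, $\|\hat A_j^{\mathsf T}x_j-\hat B_j^{\mathsf T}x_{j-1}\|\le4\tau$. The minimizer $z$ therefore satisfies
$$Q(z)\le Q(x)\le17(c-1).$$

**Step 4: A small value forces a correct output.** Put $r_j=\hat A_j^{\mathsf T}z_j-\hat B_j^{\mathsf T}z_{j-1}$. For $1\le j<c$,
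$$z_j^{\mathsf T}g_j-z_{j-1}^{\mathsf T}g_{j-1}=z_j^{\mathsf T}(g_j-\hat A_jy_j)+r_j^{\mathsf T}y_j+z_{j-1}^{\mathsf T}(\hat B_jy_j-g_{j-1}).$$
Its absolute value is at most $2\tau\|z_j\|+\|r_j\|+2\tau\|z_{j-1}\|$.

At the two ends, $z_0^{\mathsf T}g_0=f(\theta)$ and $g_{c-1}=B_c\mathbf e_1$. Summing over $j$, then using (6) and Cauchy–Schwarz, gives
$$\begin{aligned}\big|z_{c-1}^{\mathsf T}\hat B_c\mathbf e_1-f(\theta)\big|&\le2\tau+\sum_{j=1}^{c-1}\big(4\tau\|z_j\|+\|r_j\|\big)\\&\le2\tau+\tau\sqrt{17(c-1)\,Q(z)}\le17c\tau .\end{aligned}$$
The error in the loss is half the error in $f$, so it is at most $\eta$. ∎

## 5. Proof of Theorem 1

Suppose the list reaches length $m$. By Lemma 3, each appended point increased $\Psi$ by more than $\ln2$. Since $\Psi\ge0$ initially and $m\ge4$,
$$\Psi>(m-1)\ln2\ge m/2 .$$

Now let $X$ be one of the $2c$ matrices in the definition of $\Psi$. It has the form in Lemma 2, with $(K,K')=(m,3m)$ or $(3m,m)$. By the Eckart–Young theorem, its squared singular values beyond the first $\lfloor8b^2\rfloor$ sum to at most $1152\,m^{s+1}\epsilon^2$. Every squared singular value is at most $\|X\|_F^2\le3m^2$. Using $\ln(1+x)\le x$ on the tail and substituting (3), we get
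$$\psi(X)\le8b^2\ln\Big(1+\frac{3m^2}{\tau^2}\Big)+\frac{1152\,m^{s+1}\epsilon^2}{\tau^2}\le8b^2\ln\Big(1+\frac m{\epsilon^2}\Big)+\frac{0.1152\,m}{c}.$$
By the choice of $m$, the first term is at most $m/(8c)$. Thus $\psi(X)<m/(4c)$ and $\Psi<m/2$, a contradiction.

The process must therefore stop before length $m$. When it stops, no point has error greater than $\eta$. ∎

## 6. Proof of Corollary 1

With $n\le T\epsilon^{-a}$, the bound $\eta$ is $\tilde O\big(c^2(\epsilon+\sqrt T\epsilon^{2-a/2})\big)$ for $s=1$. For $s=2$ it is $\tilde O\big(c^{5/2}(\epsilon+T\epsilon^{3-a})\big)$. All powers of $\epsilon$ are positive. Hence some $\epsilon=1/\mathrm{poly}(c,T,1/\eta_0)$ gives $2\eta\le\eta_0$, and $m$ is then polynomial.

For part 1, apply Theorem 1 with the exact table entries rounded to the required accuracy. Hard-wire the final list and table. The normal equations of Algorithm 1 have polynomially bounded entries and a matrix $\succeq I$. Polynomially many bits of precision therefore suffice to compute the output within a further error $\eta$.

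For part 2, consider the surrogate tested on a given batch. It depends only on earlier points and on the shots for their table entries, so it is independent of that batch. Suppose its error exceeds $2\eta$ on a set of probability greater than $\delta$. The batch misses this set with probability at most $1/(10m)$. By a union bound, with probability at least $4/5$ all estimates are accurate and no such miss occurs.

On this event, every appended point has true error greater than $\eta$. By Theorem 1, the algorithm returns before it exhausts the batches. Every point of the last batch it examines has true error at most $2\eta$. Since no miss occurred, the returned surrogate satisfies $\mathcal P\{|\tilde{\mathcal L}-\mathcal L|>2\eta\}\le\delta$. ∎

## 7. Proof of Theorem 2

For a Hermitian $\varsigma$, put $G=D\varsigma$. Then $f_\varsigma(\theta)=\langle G,H(\theta)\rangle$ and $\|\varsigma\|_1\le\|G\|_2$. For the dataset itself, $\operatorname{Tr}[(\rho-\sigma)(\rho+\sigma)]\ge0$ gives $\|D\sigma\|_2^2\le\kappa$.

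**Step 1: A contraction that nearly fixes every $H(\theta)$.** Define $CG=\mathbb E_{\xi\sim\nu}[\langle H(\xi),G\rangle H(\xi)]$. Define a map $J$ from $\mathbb R^N$ to the Hermitian operators by $J\mathbf e_p=H(\xi^p)/\sqrt N$.

The operator $JJ^*$ is an average of $N$ independent rank-one projections with mean $C$. Its expected squared Hilbert–Schmidt distance from $C$ is at most $1/N$. With probability at least $19/20$, we therefore have $\|JJ^*-C\|\le2\epsilon^2/b^2$. On this event, squaring (2) gives, for all $G$ and $\theta$,
$$\langle G,H(\theta)\rangle^2\le32\epsilon^2\|G\|_2^2+2b^2\langle G,CG\rangle\le2b^2\langle G,(JJ^*+\lambda)G\rangle .$$
Take $G=(JJ^*+\lambda)^{-1}H(\theta)$. With $\Pi=JJ^*(JJ^*+\lambda)^{-1}$, we obtain
$$\langle H(\theta),(I-\Pi)H(\theta)\rangle\le2b^2\lambda=36\epsilon^2. \tag{A.5}$$

**Step 2: Propagation.** Let $H_j=H(0,\dots,0,\theta_{>j})$ and $R_j=R_j(\theta_j)$, so that $H_{j-1}=R_jH_j$. Define $\tilde H_c=\Pi H_c$ and $\tilde H_{j-1}=\Pi R_j\tilde H_j$. Then
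$$H_{j-1}-\tilde H_{j-1}=(I-\Pi)H_{j-1}+\Pi R_j(H_j-\tilde H_j).$$
Since $0\preceq\Pi\preceq I$, convexity of the square in an eigenbasis of $\Pi$ gives
$$\|(I-\Pi)X+\Pi Y\|_2^2\le\langle X,(I-\Pi)X\rangle+\|Y\|_2^2 .$$
Inequality (A.5) applies to every $H_j$. By induction, $\|H(\theta)-\tilde H_0\|_2\le6\epsilon\sqrt{c+1}$.

Put $Z=(J^*J+\lambda)^{-1}$. Then $\Pi=JZJ^*$ and $E_j(t)=J^*R_j(t)J$. Hence
$$\langle D\sigma,\tilde H_0\rangle=\mathbf v^{\mathsf T}ZE_1(\theta_1)Z\cdots ZE_c(\theta_c)Z\mathbf u .$$
This number is within $6\epsilon\sqrt{(c+1)\kappa}$ of $f(\theta)$.

**Step 3: Measurement error.** The estimates of $\mathbf u$, $\mathbf v$ and $E_1(0)=J^*J$ have norm error at most $\beta\lambda$. By (5), those of $E_j(t)$ have error at most $2\beta\lambda$.

The map $JZ^{1/2}$ is a contraction. Therefore
$$Z^{1/2}E_j(t)Z^{1/2},\qquad Z^{1/2}\mathbf u,\qquad Z^{1/2}\mathbf v/\sqrt\kappa$$
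all have norm at most one. Since $\|Z\|\le1/\lambda$ and $\lambda\le1$, replacing $E_j$, $\mathbf u$ or $\mathbf v$ by its estimate changes the corresponding factor by at most $2\beta$. Moreover,
$$Z^{-1/2}\hat ZZ^{-1/2}=\big(I+Z^{1/2}(\hat E_1(0)-E_1(0))Z^{1/2}\big)^{-1}$$
is within $2\beta$ of $I$.

The estimated product is $\sqrt\kappa$ times a product of $2c+3$ such factors. Its error is at most
$$\sqrt\kappa\big((1+2\beta)^{2c+3}-1\big)\le\sqrt\kappa\,(e^{\epsilon/2}-1)\le\epsilon\sqrt\kappa .$$
The total error in the loss is at most $\frac12\epsilon\sqrt\kappa\,(6\sqrt{c+1}+1)\le5\epsilon\sqrt{c\kappa}$. The two failure probabilities sum to at most $1/10$. ∎

## 8. Proof of Theorem 3

**The trainer.** Put $\gamma=\epsilon/5$ and $|\chi_\theta\rangle=U(\theta)^\dagger|0^d\rangle$. Write $\sigma=\rho^{1/2}\Gamma\rho^{1/2}$, with $\Gamma$ Hermitian and $\|\Gamma\|\le1$. In the Euclidean space of pairs consisting of a Hermitian matrix, with the Frobenius inner product, and a real number, define
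$$x=\big(\rho^{1/4}\Gamma\rho^{1/4},\operatorname{Tr}\sigma\big),\qquad h_\theta=\big(2\rho^{1/4}|\chi_\theta\rangle\langle\chi_\theta|\rho^{1/4},-1\big).$$
Then $f(\theta)=x^{\mathsf T}h_\theta$ and $\|x\|\le\sqrt2$. A metric-aware trainer knows every $h_\theta$.

Let $\pi_1,\pi_2,\dots$ be the eigenvalues of $\rho$. At most $\gamma^{-4}$ ordered pairs satisfy $\pi_k\pi_l>\gamma^4$. In the eigenbasis of $\rho$, the remaining matrix entries of $h_\theta$ have total norm at most $2\gamma$. Thus all $h_\theta$ lie within $2\gamma$ of one subspace of dimension at most $r=\gamma^{-4}+1$.

Put $\lambda=4\gamma^2/r$. Choose $\nu$ to maximize $\ln\det(C+\lambda)$, where $C=\mathbb E_\nu[hh^{\mathsf T}]$. The eigenvalues of $C$ beyond the first $\lfloor r\rfloor$ sum to at most $4\gamma^2$. Differentiating toward a point mass at $\theta$ therefore gives
$$h_\theta^{\mathsf T}(C+\lambda)^{-1}h_\theta\le\operatorname{Tr}\big[C(C+\lambda)^{-1}\big]\le r+4\gamma^2/\lambda=2r .$$

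Take shots $\zeta_1,\dots,\zeta_n$ at independent points $\xi^1,\dots,\xi^n\sim\nu$, and set
$$\hat f(\theta)=\frac1n\sum_{l=1}^n\zeta_l\,h_\theta^{\mathsf T}(C+\lambda)^{-1}h_{\xi^l}.$$
The bias has absolute value
$$\lambda\,|h_\theta^{\mathsf T}(C+\lambda)^{-1}x|\le\sqrt{2r\lambda}\,\|x\|\le4\gamma .$$
Each summand is bounded by $2r$ and has second moment at most $2r$.

The function $g=\hat f-\mathbb E\hat f$ has degree at most one in each angle, so $|\partial_jg|\le\|g\|_\infty$. It follows that $\|g\|_\infty$ is at most twice the maximum of $|g|$ on the uniform grid with $7c$ points per angle. By Bernstein's inequality and a union bound over this grid, $n=O(rc\ln(7c)/\gamma^2)$ shots ensure $\|g\|_\infty\le\gamma$ with probability at least $2/3$. A maximizer of $\hat f$ then has excess loss at most $5\gamma=\epsilon$.

**Hardness.** Take a polynomial-size circuit deciding a language in $\mathsf{BQP}$, with rejection probability $p(w)$ on input $w$. Build a PQC with two layers of $R_Y$ rotations. Between the layers, run the circuit, copy its answer onto one more qubit, and run the circuit backwards.

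Use the dataset consisting of $|0^d\rangle$ with label $+1$. Choose angles in $\{0,\pi\}$ so that the first layer writes $w$ and the second erases it. The all-zero outcome then has probability $p(w)^2$, so $\mathcal L=1-p(w)^2$. This is at least $8/9$ on yes-instances and at most $5/9$ on no-instances.

This PQC satisfies Condition 2 with $a=6$ and polynomial $T$. The conclusion of Corollary 1(1) with $\eta_0=1/10$ would therefore put the language in $\mathsf{P/poly}$. ∎
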